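\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\T}{\top}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\gntk}{\gamma_{\mathrm{ntk}}}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\ut}{\underline t}
\newcommand{\us}{\underline s}

\title{\textbf{Stochastic gradient descent attains and keeps\\ the kernel margin on two-layer ReLU networks}}
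\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves margin and test error bounds for constant-step stochastic gradient descent (SGD) on both layers of a two-layer ReLU network with standard initialization. The data are assumed to have margin $\gamma$ under the outer-layer kernel, which dominates the neural tangent kernel at this initialization. The main result is that, at width $\widetilde\cO(1/\gamma^2)$, multi-pass SGD reaches margin $(1-\eps)\gamma$ and keeps it forever, so that every late iterate has test error $\widetilde\cO(1/(n\gamma^2))$. The leading constant in the margin is optimal. The corresponding theorem of Telgarsky (2022) concerns only gradient flow, and its bounds for all late times are $\Omega(\gamma^2)$ and $\widetilde\cO(1/(n\gamma^4))$. A second result lowers Telgarsky's test error bound for one-pass SGD by a factor of the input dimension, which is also optimal. The main tool is an approximate ascent inequality for sums of ReLUs whose error does not depend on the dimension, the number of examples, or their position. It is also shown that the restriction to the outer-layer kernel cannot be dropped, here or in the earlier results.
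\end{abstract}

\section{Introduction}

The subject of this paper is SGD with a constant step size on a two-layer ReLU network of width $m$, with no regularization and no early stopping. The aim is to bound its margin and test error at all late times, including those at which the weights are far from their initial values.

Analyses based on the neural tangent kernel (NTK) \citep{jacot} give low test error at small widths \citep{jt20,chen}, but only while the weights remain near initialization. The logistic loss eventually drives them out of every such neighborhood. Results on implicit bias describe what happens afterwards \citep{lyuli}, but do not say how large the final margin is. \citet{tel22} connected the two phases for gradient flow (GF): kernel margin $\gamma$ and width $\ln(n)^2/\gamma^2$ imply a normalized margin of order $\gamma^2$ at all late times. That work obtains the better test error $\widetilde\cO(1/(n\gamma^2))$ at one particular time, and leaves open whether it persists. Its SGD theorem has a finite horizon and gives no margin.

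The difficulty with SGD is that margin monotonicity rests on either a chain rule, which needs continuous time, or a descent lemma, which needs smoothness. For this reason the late-phase analysis of SGD on ReLU networks by \citet{ss25} takes as a hypothesis that the normalized margin stays bounded away from zero.

The results are as follows; Table~\ref{table} compares them with earlier ones.

\begin{enumerate}
\item \textbf{Section~\ref{sec:one}: test error in a single pass.}
Theorem~\ref{thm:one} shows that $t$ steps of SGD with a suitable step size, at width $\cO(\ln(t)/\gamma^2)$, give test error $\cO(1/(td\gamma^2))$ in dimension $d$. Compared with \citet[Theorem 2.1]{tel22}, the error is smaller by a factor $d$, the step size may be larger by a factor $d$, and the width is smaller by a logarithmic factor.

\item \textbf{Section~\ref{sec:all}: margins at all late times.}
\begin{enumerate}
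\item Theorem~\ref{thm:main}, the main result, shows that at width $\cO_\eps(\ln(n/\gamma)/\gamma^2)$ every late iterate has margin at least $(1-\eps)\gamma$ and test error $\widetilde\cO(1/(n\gamma^2))$. This answers the question above.
\item One proof covers SGD with replacement, shuffled or cyclic SGD with any batch size, gradient descent (GD), and GF. The width and step size depend on the data only through $n$, $d$ and $\gamma$.
\item The descent lemma is replaced by Lemma~\ref{lem:ascent}: following subgradients of a sum of ReLUs at resolution $\rho$ loses only $\cO(1/\ln(1/\rho)^2)$ per unit time.
\end{enumerate}
\end{enumerate}

The comparison needs one qualification. The margin condition of \citet{tel22} also admits an inner-layer term, at a scale which does not match the initialization. Proposition~\ref{prop:circle} shows that the SGD bound and the order-$\gamma$ margin bound of that work are false if this term is admitted. The comparisons above therefore refer to the condition without it. Proposition~\ref{prop:convert} shows what the present theorems give when it is kept.

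Related work and notation complete this section. Open problems are in Section~\ref{sec:open}, and all proofs are in the appendices.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l||lll}
Reference & Algorithm & Iterates & $m$ & Margin & Test error\\
\hline\hline
\citet[Thm.~2.1]{tel22} & one-pass SGD & best & $\ln(n)^2/\gamma^2$ & --- & $1/(n\gamma^2)$\\
Theorem~\ref{thm:one} & one-pass SGD & random & $\ln(n)/\gamma^2$ & --- & $1/(nd\gamma^2)$\\
\hline
\citet[Thm.~2.2]{tel22} & GF & all late & $\ln(n)^2/\gamma^2$ & $\gamma^2/4096$ & $\ln(n)^3/(n\gamma^4)$\\
Theorem~\ref{thm:main} & SGD, GD, GF & all late & $\ln(n)/\gamma^2$ & $0.45\,\gamma$ & $\ln(n)^3/(n\gamma^2)$
\end{tabular}
\caption{Guarantees from $n\ge1/\gamma$ examples at constant confidence. Widths and errors omit universal constants. The margin is $\liminf_t\min_ip_i(W_t)/\|W_t\|^2$. The constant $0.45$ can be replaced by any constant below $1/2$, and by none above it.}
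\label{table}
\end{table}

\subsection{Further related work}

\paragraph{Margins near initialization.}
\citet{jt20} proved low test error at width $\widetilde\cO(\gamma^{-8})$, with $\gamma$ the margin of the inner-layer kernel; see \citet{chen} and \citet{li25} for deep networks. \citet{munteanu} reduced the width to $\widetilde\cO(\gamma^{-2})$ by using a coupled initialization. These results use other parameterizations and concern early-stopped iterates. The early phase here uses the perceptron argument of \citet{novikoff}, as do \citet{jt20} and \citet{tel22}. Comparing the growth of the margin with the distance traveled is an idea of \citet{tel13,tel22}. On particular distributions such as 2-sparse parity, SGD can do much better than any kernel \citep{glasgow}; no such claim is made here.

\paragraph{Margin maximization.}
\citet{lyuli} proved that a smoothed normalized margin is eventually nondecreasing, for GF on homogeneous networks and for GD on smooth ones. Their extension to multi-homogeneous models normalizes by the product of the layer norms, and this is the potential used here. For GF alone, and up to constants, Theorem~\ref{thm:main} could be approached by combining that extension with \citet[Lemma 2.4]{tel22}. The main work below is in discrete time. There, \citet{kou} treat GD on nearly orthogonal data, and \citet{ss25} identify the limit directions of SGD under the hypothesis mentioned above.

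\paragraph{Nonsmooth optimization.}
Asymptotic convergence of subgradient methods on semialgebraic functions is due to \citet{davis}, and \citet{cs26} obtain rates by means of stratifications. A width bound in terms of $\gamma$ needs constants which do not depend on the hyperplane arrangement defined by the data. Lemma~\ref{lem:ascent} obtains them from a quantitative form of semismoothness \citep{mifflin}.

\subsection{Notation}\label{sec:notation}

Norms are Euclidean or Frobenius, $\cO(\cdot)$ hides universal constants, and $C$ is a sufficiently large universal constant. Throughout, $\eps\in(0,1/100]$ and $\delta\in(0,1/3]$.

\paragraph{Architecture and initialization.}
The model is that of \citet{tel22}. With $\sigma(z)=\max\{0,z\}$ and $W=(a,V)\in\R^m\times\R^{m\times d}$, let $F(x;W)=a^\T\sigma(Vx)$. Node $j$ has parameters $w_j=(a_j,v_j)$. The entries of $W_0=(a_0,V_0)$ are independent centered Gaussians, with variance $1/m$ in $a_0$ and $1/d$ in $V_0$. Subscripts $0,s,t$ denote times, while $j$ denotes a node. Examples satisfy $\|x\|\le1$ and $y\in\{\pm1\}$. Put $p_i(W)=y_iF(x_i;W)$ and $\err(W)=\Pr[yF(x;W)\le0]$.

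\paragraph{SGD and GF.}
The empirical risk is $\hR(W)=\frac1n\sum_i\ell(p_i(W))$. SGD uses the logistic loss $\ell(z)=\ln(1+e^{-z})$; GF may also use $\ell(z)=e^{-z}$. Step $t$ of SGD weights the examples by a probability vector $\pi(t)\in\R^n$, for instance the uniform vector on a minibatch. Interpolate the iterates linearly. Then both methods are absolutely continuous curves satisfying, almost everywhere,
\begin{equation}\label{eq:dyn}
\begin{gathered}
\dot a_j=\sum_i\mu_i(t)y_i\,\sigma\big(v_j(\ut)^\T x_i\big),\qquad
\dot v_j=a_j(\ut)\sum_i\mu_i(t)y_i\,\sigma'_{ij}(t)\,x_i,\\
\mu_i(t):=\eta\,\pi_i(\ut)\,\big|\ell'(p_i(W_{\ut}))\big|,
\end{gathered}
\end{equation}
where $\sigma'_{ij}(t)\in[0,1]$ is any subgradient of $\sigma$ at $v_j(\ut)^\T x_i$. For SGD, $\ut=\lfloor t\rfloor$ and $\eta$ is the step size. For GF, $\ut=t$ and $\pi_i=1/n$, and $\eta$ only fixes the unit of time. Every solution of the Clarke inclusion $\dot W\in-\eta\,\partial\hR(W)$ has this form. Put $\tau_t=\int_0^t\sum_i\mu_i(s)\,ds$.

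Call the schedule $\pi$ \emph{balanced} if, for all $i$ and all integers $0\le s<t$,
\begin{equation}\label{eq:balanced}
\Big|\sum_{u=s}^{t-1}\pi_i(u)-\frac{t-s}n\Big|\le\sqrt{(t-s)L_t},\qquad L_t:=2\ln\frac{2nt}\delta .
\end{equation}
Full batches and epochs in arbitrary order are always balanced. Independent uniform minibatches are balanced with probability at least $1-\delta$ (Lemma~\ref{lem:schedule}).

\paragraph{Margins and dual variables.}
Define the margin, the unnormalized smoothed margin, and the dual variables by
\[
\hg(W)=\frac{\min_ip_i(W)}{\|a\|\,\|V\|},\qquad
S(W)=-\ln\sum_ie^{-p_i(W)},\qquad q_i=e^{S(W)-p_i(W)} .
\]
The same $S$ is used for both losses. Also put
\[
A=\|a\|^2,\qquad U=\|V\|^2,\qquad g=\sum_iq_iy_i\sigma(Vx_i),\qquad P=\sum_iq_ip_i=a^\T g .
\]
Since $q$ is a probability vector,
\begin{equation}\label{eq:basic}
S\le\min_ip_i\le P\le\sqrt A\,\|g\|\le\sqrt{AU}.
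\end{equation}

\paragraph{Margin assumptions.}
At this initialization the outer layer contributes order $m/d$ to the tangent kernel, and the inner layer contributes order $1$. The relevant margin is thus that of the outer-layer kernel. Let $v\sim\cN(0,I_d/d)$.

\begin{assumption}\label{ass}
There are $\gamma>0$ and $\theta:\R^d\to\R$ with $\E\theta(v)^2\le1$ such that every example satisfies $y\,\E[\theta(v)\sigma(v^\T x)]\ge\gamma$. A distribution satisfies the assumption if this inequality holds almost surely.
\end{assumption}

Cauchy--Schwarz gives $d\gamma^2\le1/2$. Write $\Gamma:=\gamma\sqrt m$.

The condition of \citet{tel22} uses a map $(\theta_a,\theta_v):\R^{d+1}\to\R\times\R^d$ which vanishes outside the ball of radius $2$ and, as the proofs there require, has norm at most $2$ everywhere. With an independent $a\sim\cN(0,1)$, it asks that
\begin{equation}\label{eq:two}
y\,\E\Big[\theta_a(a,v)\,\sigma(v^\T x)+a\,\theta_v(a,v)^\T x\,\one[v^\T x>0]\Big]\ge\gntk>0 .
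\end{equation}

\begin{proposition}\label{prop:convert}
Suppose \eqref{eq:two} holds. If $\theta_v=0$, then Assumption~\ref{ass} holds with $\gamma=\gntk/2$. In general it holds with $\gamma=\gntk^2/(16\sqrt d)$.
\end{proposition}

The variable $a$ in \eqref{eq:two} has variance $1$, whereas the outer weights have variance $1/m$. The sampling lemma of \citet[Appendix A.2]{tel22} identifies the two. This is harmless for $\theta_a$, but overstates the contribution of $\theta_v$ by a factor $\sqrt m$. The next example, a variant of the alternating points of \citet{munteanu}, shows that the conclusions are affected.

\begin{proposition}\label{prop:circle}
There is a universal $c>0$ such that, for each odd $r\ge3$, some $3r$ labeled points on the unit circle satisfy \eqref{eq:two} with $\gntk=c/r$ and have the following properties.
\begin{enumerate}
\item On these points, every network of every width has $\hg(W)\le3/r^2$.
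\item Run SGD on independent uniform draws from these points, with $\eta=\gntk/(10\sqrt m)$, for $t=\lfloor r^4/4000\rfloor$ steps. For all large $m$, with probability at least $1/3$, every $s<t$ has $\err(W_s)\ge1/(3r)$.
\end{enumerate}
\end{proposition}

With $\theta_v$ admitted, Lemma 2.4 and Theorem 2.1 of \citet{tel22} would give margin $\Omega(1/r)$ and error $\cO(1/r^2)$ on this example. Those results are therefore read here with $\theta_v=0$. Assumption~\ref{ass} is then the weaker hypothesis, since it bounds $\theta$ only in mean square.

\section{Test error in a single pass}\label{sec:one}

In this section each step uses one fresh example.

\begin{theorem}\label{thm:one}
Let the distribution satisfy Assumption~\ref{ass}, let $t\ge1$ be an integer, and suppose
\[
m\ge\frac{C\ln(t/\delta)}{\gamma^2},\qquad 0<\eta\le\frac{d\gamma^2}C .
\]
With probability at least $1-2\delta$,
\begin{align*}
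\frac1t\sum_{s<t}\err(W_s)&=\cO\Big(\frac1{td\gamma^2}+\frac{\ln(t/\delta)}{t\eta m\gamma^2}+\frac{\ln(1/\delta)}t\Big),\\
\max_{s\le t}\|W_s-W_0\|&=\cO\Big(\frac{\eta\sqrt m}{d\gamma}+\frac{\ln(t/\delta)}{\gamma\sqrt m}\Big).
\end{align*}
\end{theorem}

The widths and step sizes of \citet[Theorem 2.1]{tel22} have $\eta m=\Omega(\ln(t/\delta))$, so that theorem is recovered up to constants. The largest step size allowed here has $\eta m\ge d\ln(t/\delta)$, and the error becomes $\cO(1/(td\gamma^2)+\ln(1/\delta)/t)$.

No algorithm does better for $1/(2d)\le\gamma\le1/\sqrt{8d}$. To see this, label $k=\lfloor1/(4d\gamma^2)\rfloor$ standard basis vectors arbitrarily. The choice $\theta(v)=\sqrt{d/k}\sum_{i\le k}y_i\,e_i^\T v$ has margin $1/(2\sqrt{dk})\ge\gamma$. Learning a class which shatters $k\ge2$ points from $t\ge k$ examples incurs worst-case error $\Omega(k/t)$ with constant probability \citep{ehkv}.

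The proof views the outer layer as online logistic regression on features which drift slowly. These features have norm $\cO(\sqrt{m/d})$ and margin about $\Gamma$, which accounts for the factor $d$. The argument works for any schedule, and Section~\ref{sec:all} uses it again. It starts from the following properties of the initialization.

\begin{lemma}\label{lem:init}
Let $n$ fixed examples satisfy Assumption~\ref{ass}, and let $m\ge C\ln(n/\delta)/(\eps\gamma)^2$. With probability at least $1-\delta$, there is a unit vector $\bar a\in\R^m$ such that, for all $i$,
\begin{gather*}
\|a_0\|\le2,\qquad\big|\|V_0\|-\sqrt m\big|\le\eps\sqrt m,\qquad\|V_0x_i\|\le2\sqrt{m/d},\\
|p_i(W_0)|=\cO(\ln(n/\delta)),\qquad y_i\bar a^\T\sigma(V_0x_i)\ge(1-\eps)\Gamma .
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:early}
In the setting and on the event of Lemma~\ref{lem:init}, let $t_{\rm exit}=\inf\{t:\|a_t\|\ge\eps\Gamma\}$. For any schedule, any $\eta>0$, and every finite $t\le t_{\rm exit}$,
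\begin{gather*}
\|V_t-V_0\|\le2\eps\|a_t-a_0\|\le\eps\Gamma,\qquad
\min_iy_i\bar a^\T\sigma(V_tx_i)\ge(1-2\eps)\Gamma,\qquad
\tau_t\le\frac{2\|a_t-a_0\|}\Gamma\le3\eps,\\
\|a_t-a_0\|=\cO(H_t/\Gamma),\qquad\text{where }H_t:=\ln(1+\eta\Gamma^2t)+\frac{\eta m}d+\ln\frac n\delta .
\end{gather*}
\end{lemma}

\section{Margins at all late times}\label{sec:all}

Now the $n$ examples are fixed and training never stops.

\subsection{The main guarantee}

\begin{theorem}\label{thm:main}
Let $n$ examples satisfy Assumption~\ref{ass}, and suppose
\[
m\ge\frac{C}{\eps^4\gamma^2}\ln\frac n{\eps\gamma\delta},\qquad0<\eta\le\frac{\eps^2d\gamma^2}C .
\]
With probability at least $1-\delta$ over $W_0$, the following holds for SGD with every balanced schedule, and for GF. There is a time $t_\star\le e^{\gamma^2m}/\eta$ such that
\[
\hg(W_t)\ge(1-10\eps)\gamma\qquad\text{and}\qquad\hR(W_t)\le\frac2{\eta t}\qquad\text{for all }t\ge t_\star,
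\]
and moreover
\[
\liminf_{t\to\infty}\frac{\min_ip_i(W_t)}{\|W_t\|^2}\ge(1-10\eps)\frac\gamma2 .
\]
If the examples are drawn independently from a distribution satisfying Assumption~\ref{ass}, then with probability at least $1-2\delta$ also
\[
\sup_{t\ge t_\star}\err(W_t)=\cO\Big(\frac{\ln(2n)^3}{n\gamma^2}+\frac{\ln(1/\delta)}n\Big).
\]
\end{theorem}

Neither $m$ nor $\eta$ depends on a time horizon. For fixed $\eps$ and the smallest allowed width, $\eta t_\star$ is polynomial in $n/(\gamma\delta)$.

The leading constant is optimal. Take inputs uniform on the sphere and all labels $+1$. Then $\theta(v)=\|v\|$ gives $\gamma=\E\sigma(e_1^\T x)$, while every network has $\E_xF(x;W)=\gamma\sum_ja_j\|v_j\|\le\gamma\|a\|\|V\|$. The Rademacher bound in Appendix~\ref{app:main} then shows that the best value of $\hg$ on a sample is at most $\gamma+4/\sqrt n$ in expectation.

Under the unrestricted condition \eqref{eq:two}, Theorem~\ref{thm:main} applies with $\gamma=\gntk^2/(16\sqrt d)$. By Proposition~\ref{prop:circle}, the exponent of $\gntk$ in the resulting margin is optimal. Whether the factor $\sqrt d$ is needed is not settled here.

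Finally, for GD and for independent uniform minibatches, \citet{ss25} prove that the limit directions are critical points of the margin, on the event that the lower limit in Theorem~\ref{thm:main} is positive. The theorem shows that this event has probability at least $1-2\delta$.

\subsection{Approximate margin monotonicity}

A subgradient step which crosses a kink can lower the objective at first order, and such crossings can occur at every step. Progress must therefore be measured over many steps. The next lemma does this for a curve whose activations may be wrong in any way near the kinks.

\begin{lemma}\label{lem:ascent}
Let $\psi(z)=b^\T z+\sum_ic_i\sigma(z^\T x_i)$, where $\|x_i\|\le1$, $\sum_i|c_i|\le M$, and $\|b\|+M\le K$ with $K>0$. Let $\rho\in(0,e^{-12}]$. Suppose $z:[0,T]\to\R^d$ is absolutely continuous and that, for almost every $r$,
\[
\dot z(r)=b+\sum_ic_i\sigma'_i(r)x_i,
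\]
where $\sigma'_i(r)\in[0,1]$, and $\sigma'_i(r)=\one[z(r)^\T x_i>0]$ whenever $|z(r)^\T x_i|>\rho KT$. Then
\[
\psi(z(T))-\psi(z(0))\ge-T\Big(\frac{32M^2}{\ln(1/\rho)^2}+2K^2\sqrt\rho\Big).
\]
\end{lemma}

The reason is that a curve which steadily loses value must meet kinks of substantial weight at every distance scale from its starting point. There are about $\ln(1/\rho)$ scales, and the total weight is only $M$.

Late in training the steps have size roughly $e^{-S}$. Hence there are windows of time which contain many steps, but over which $q$ hardly changes. On such a window Lemma~\ref{lem:ascent} can be applied to each node, with $\ln(1/\rho)$ proportional to $S$.

Let $S_{\min}:=C_0\ln(nm/\delta)$, where $C_0\ge100$ is a large universal constant which is fixed before $C$. Call an integer time $t$ \emph{regular} if, with all quantities evaluated at $W_t$,
\begin{equation}\label{eq:regular}
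S\ge S_{\min},\qquad\eta t\le ne^S,\qquad A+U\le e^{S/40},\qquad A\le U .
\end{equation}

\begin{lemma}\label{lem:window}
Consider GF, or SGD with a balanced schedule, with $\eta\le1$. Let $t$ be regular, and put $W=W_t$ and $\zeta=e^{-S/100}$. There is an integer $t'>t$ such that $T:=\eta(t'-t)/(ne^S)\le4e^{-S/8}$ and, with primes denoting values at time $t'$, the following hold.
\begin{enumerate}
\item[(a)] $|A'-A-2TP|\le T\zeta$ and $|U'-U-2TP|\le T\zeta$.
\item[(b)] $S'-S\ge T\big(\|g\|^2+P^2/U-5000A/S^2-\zeta\big)$ and $(S'-S)^2\le T\zeta$.
\item[(c)] $\|W\|\,\|W_s-W\|\le\zeta$ and $|p_i(W_s)-p_i(W)|\le\zeta$ for all $s\in[t,t']$ and all $i$.
\end{enumerate}
\end{lemma}

The proof of Theorem~\ref{thm:main} then has three phases.

\begin{enumerate}
\item \emph{Warm start.} Lemma~\ref{lem:early} yields a regular time at which $\|a\|\le\eps^2\Gamma/4$.
\item \emph{Growth.} Before $t_{\rm exit}$, one has $\|g\|\ge(1-2\eps)\Gamma$. Thus $S$ gains almost $\Gamma$ for each unit gained by $\|a\|$, and $S/\sqrt{AU}$ reaches $(1-7\eps)\gamma$.
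\item \emph{Persistence.} From then on the initial features play no role. The main terms in (a) and (b) make $\ln(S/\sqrt{AU})$ nondecreasing. The term $5000A/S^2$ costs only $\cO(\ln(m)/\Gamma^4)$ over the whole infinite trajectory. The square of the logarithm in Lemma~\ref{lem:ascent} is what makes this small at width $\widetilde\cO(1/\gamma^2)$.
\end{enumerate}

\section{Concluding remarks and open problems}\label{sec:open}

Constant-step SGD retains the kernel margin however long it runs. Several questions remain.

The test error in Theorem~\ref{thm:one} is $d$ times smaller than that in Theorem~\ref{thm:main}. The margin in Theorem~\ref{thm:main} cannot be improved in general. Can an argument which does not rely only on the margin recover this factor at all late times?

Lemma~\ref{lem:ascent} uses the fact that the kinks of each node are fixed hyperplanes. Does Theorem~\ref{thm:main} extend to deeper networks at a comparable width?

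Proposition~\ref{prop:circle} shows that the inner-layer margin does not give the rate $1/(t\gntk^2)$ throughout the step size range of \citet{tel22}. Can separate step sizes for the two layers give this rate at width $\widetilde\cO(1/\gntk^2)$?

\appendix

\section{Technical preliminaries}

\subsection{Comparison of the margin conditions}

\begin{proof}[Proof of Proposition~\ref{prop:convert}]
Let $\alpha(v)=\E_a\theta_a(a,v)$, so that $|\alpha|\le2$. If $\theta_v=0$, take $\theta=\alpha/2$.

In general, put $G=\sqrt d\,v\sim\cN(0,I_d)$ and $u(G)=\E_a[a\,\theta_v(a,v)]$, so that $\|u\|\le2$. Cauchy--Schwarz gives $\gntk\le2$, so there is $\beta\in(0,\pi/2]$ with $\sin\beta=\gntk/2$. Define $\tilde u(G)=\E_{G'}u(G\cos\beta+G'\sin\beta)$, where $G'$ is an independent copy of $G$. Two standard Gaussians with correlation $\cos\beta$ have opposite signs with probability $\beta/\pi$. Hence
\[
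\big|\E\big[(\tilde u-u)^\T x\,\one[G^\T x>0]\big]\big|\le2\beta/\pi\le\gntk/2 .
\]
Let $h=G^\T\tilde u-\operatorname{div}\tilde u$. Gaussian integration by parts gives
\[
\E\big[\tilde u^\T x\,\one[G^\T x>0]\big]=\sqrt d\,\E[h\,\sigma(v^\T x)],\qquad
\E h^2=\E\|\tilde u\|^2+\E\operatorname{tr}\big((\nabla\tilde u)^2\big)\le\E\|\tilde u\|^2+\E\|\nabla\tilde u\|^2 .
\]
The smoothing multiplies the Hermite component of degree $k$ by $\cos^k\beta$. Therefore
\[
\E h^2\le4\sup_{k\ge0}(1+k)\cos^{2k}\beta\le4/\sin^2\beta .
\]
Thus $\alpha+\sqrt d\,h$ has margin at least $\gntk/2$ and $L^2$ norm at most $2+4\sqrt d/\gntk\le8\sqrt d/\gntk$. Normalizing it proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circle}]
Let $N=3r$ and $k=2r$. Put $\varphi_i=2\pi i/N$, $x_i=(\cos\varphi_i,\sin\varphi_i)$, $b_i=\cos(k\varphi_i)\in\{1,-\frac12\}$, and $y_i=\sgn b_i$. Writing $\beta$ for the polar angle of $v$, take $\theta_a=0$ and
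\[
\theta_v(a,v)=\sgn(a)\sin(k\beta)\,(\sin\beta,-\cos\beta)\,\one[\|(a,v)\|<2].
\]
With $c_1=\E\big[|a|\,\one[\|(a,v)\|<2]\big]$, the left side of \eqref{eq:two} equals
\[
\frac{c_1y_i}{2\pi}\int_{-\pi/2}^{\pi/2}\sin(k\varphi_i+ks)\sin s\,ds=\frac{c_1k\,|b_i|}{\pi(k^2-1)}\ge\frac{c_1}{4\pi r}.
\]

\emph{Part 1.} For $|l|\ge2$, the $l$th Fourier coefficient of $s\mapsto\sigma(\cos s)$ has modulus at most $1/(\pi(l^2-1))$. Averaging against $(b_i)$ removes every frequency which is not a nonzero multiple of $r$. Hence, for all $v$,
\begin{equation}\label{eq:fourier}
\Big|\frac1N\sum_ib_i\sigma(v^\T x_i)\Big|\le\sum_{l\ge1}\frac{2\|v\|}{\pi(l^2r^2-1)}\le\frac{2\|v\|}{r^2}.
\end{equation}
Since $\frac1N\sum_i|b_i|=\frac23$, it follows that $\frac23\min_ip_i(W)\le\frac1N\sum_ib_iF(x_i;W)\le2\|a\|\|V\|/r^2$.

\emph{Part 2.} Let $\mathcal K(x,x')=\E\,\sigma(v^\T x)\sigma(v^\T x')$. No two points are antipodal because $N$ is odd, so $\mathcal K>0$ on the support. Fix one of the finitely many possible sequences of draws $(X_s,Y_s)_{s<t}$, and let $m\to\infty$. Stochastic orders refer to $W_0$. Put
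\[
\alpha_s=|\ell'(Y_sF(X_s;W_s))|\in[0,1],\qquad f_s=\sum_{u<s}\alpha_uY_u\mathcal K(X_u,\cdot).
\]
The bounds $\|a_{s+1}-a_s\|\le\eta\|V_s\|$ and $\|V_{s+1}-V_s\|\le\eta\|a_s\|$ give $\|a_s\|=\cO_P(1)$ and $\|V_s-V_0\|=\cO_P(\eta)$. Also $F(x;W_0)=\cO_P(1)$ and $\sigma(V_0x)^\T\sigma(V_0x')=m\mathcal K(x,x')+\cO_P(\sqrt m)$. Summing the updates of $a$ therefore yields
\[
F(x_i;W_s)=\eta m\,f_s(x_i)+\cO_P(1),\qquad\text{where }\eta m\to\infty .
\]
Since $F(X_0;W_0)$ converges in law to $\cN(0,1/4)$, the limiting law of $\alpha_0$ has no atoms. It gives $[0.1,0.9]$ probability more than $0.9$.

Let $s\ge1$, and suppose inductively that $\alpha_1,\dots,\alpha_{s-1}$ are within $o_P(1)$ of $\{0,1\}$. Then $f_s(x_i)-\alpha_0Y_0\mathcal K(X_0,x_i)$ is within $o_P(1)$ of a fixed finite set, so $1/|f_s(x_i)|=\cO_P(1)$. Thus $F(x_i;W_s)$ has the sign of $f_s(x_i)$ with probability tending to one, and $\alpha_s$ is within $o_P(1)$ of $\{0,1\}$. In particular, when $\alpha_0\in[0.1,0.9]$,
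\begin{equation}\label{eq:offset}
\Big|\sum_{u<s}\alpha_uY_u\Big|\ge0.1-o_P(1)\qquad\text{for }1\le s<t .
\end{equation}

The matrix $(\mathcal K(x_i,x_l)/N)_{i,l}$ is symmetric and circulant, so the all-ones vector and $b$ are eigenvectors. The first eigenvalue satisfies $\lambda_0\ge(\E\sigma(v^\T x_1))^2=1/(4\pi)$. The second satisfies $\lambda_b\le8/r^4$, by \eqref{eq:fourier} and $\|b\|^2=N/2$. If $f_s$ classifies all points correctly, then
\[
\lambda_0\Big|\sum_{u<s}\alpha_uY_u\Big|=\Big|\frac1N\sum_if_s(x_i)\Big|\le\frac2N\sum_ib_if_s(x_i)\le2\lambda_bt .
\]
This gives $|\sum_{u<s}\alpha_uY_u|\le64\pi/4000<0.06$, contrary to \eqref{eq:offset}. Finally, $W_0$ makes an error with probability at least $1/2$, by the symmetry $a_0\mapsto-a_0$. So with probability at least $0.4-o(1)$, every iterate misclassifies a point.
\end{proof}

\subsection{Concentration}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
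The first three bounds are $\chi^2$ tail bounds. Given $V_0$ satisfying them, $p_i(W_0)$ is a centered Gaussian of variance at most $4$, which gives the fourth.

For the last bound, write $\tilde v=v/\|v\|$, which is independent of $\|v\|$. Put $\vartheta(\tilde v)=\E[\theta(v)\|v\|\mid\tilde v]$. Since $\E\|v\|^2=1$, it holds that $\E\vartheta^2\le1$ and $y_i\E[\vartheta\,\sigma(\tilde v^\T x_i)]\ge\gamma$. Let $\bar\vartheta$ be $\vartheta$ clipped to $[-1/\gamma,1/\gamma]$, and let $\kappa=\E\bar\vartheta^2\le1$. Pointwise, $|\vartheta-\bar\vartheta|\le\frac\gamma2(\vartheta^2-\bar\vartheta^2)$. Hence
\[
y_i\E[\bar\vartheta\,\sigma(\tilde v^\T x_i)]\ge\gamma(1+\kappa)/2 .
\]
Consider the variables $X=y_i\|v\|^2\bar\vartheta\,\sigma(\tilde v^\T x_i)$ and $Y=\gamma\|v\|^2\bar\vartheta^2$. Jensen's inequality gives $\E\|v\|^{2k}\le(2k-1)!!\le2^kk!$. So for $k\ge2$, both variables have $k$th absolute moment at most $2^kk!\,\gamma^{2-k}$. By Bernstein's inequality, an average of $m$ copies of either is within $\eps\gamma/4$ of its mean, except with probability $2\exp(-\Omega(m\eps^2\gamma^2))$.

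Take a union bound, and put $b_j=\|v_j\|\bar\vartheta(\tilde v_j)$ at initialization. Then, for all $i$,
\[
y_ib^\T\sigma(V_0x_i)\ge\frac{m\gamma}2\Big(1+\kappa-\frac\eps2\Big),\qquad
\|b\|\le\sqrt{m\Big(\kappa+\frac\eps2\Big)}\le\frac{\sqrt m}2\Big(1+\kappa+\frac\eps2\Big).
\]
The vector $\bar a=b/\|b\|$ has the stated property.
\end{proof}

\begin{lemma}\label{lem:schedule}
A schedule is balanced if it consists of epochs, each of which partitions the examples into batches of equal size. If instead the $\pi(t)$ are independent with $\E\pi_i(t)=1/n$, then it is balanced with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
In the first case, $\sum_{u<t}\pi_i(u)-t/n$ vanishes at the end of each epoch and always lies in $[-1,1]$. So the left side of \eqref{eq:balanced} is at most $\min\{2,t-s\}\le\sqrt{2(t-s)}$. In the second case, Hoeffding's inequality bounds the failure probability for each triple $(i,s,t)$ by $2(\delta/(2nt))^4$. These bounds sum to less than $\delta$.
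\end{proof}

\subsection{Approximate ascent for sums of ReLUs}

\begin{proof}[Proof of Lemma~\ref{lem:ascent}]
Replace $\psi$ by $\psi/K$ and $z$ by $z(T\,\cdot)/(KT)$. This reduces the claim to $K=T=1$, in which case $M\le1$ and $\psi$ is $1$-Lipschitz. Put
\[
\beta=\frac{4(M+2\rho^{1/4})}{\ln(1/\rho)}\in(0,1].
\]
Let $r_0$ maximize $\psi(z(r))+\beta^2r$ over $[0,1]$. Write $z_0=z(r_0)$, and $u(s)=z(r_0+s)-z_0$ for $s\in[0,1-r_0]$. Then
\begin{equation}\label{eq:argmax}
\psi(z_0)\ge\psi(z(0))-\beta^2,\qquad\psi(z_0+u(s))-\psi(z_0)\le-\beta^2s .
\end{equation}
The main step is to show that $R:=\|u(1-r_0)\|\le\sqrt\rho$.

Let $h_i=z_0^\T x_i$, and define the nondecreasing function
\begin{equation}\label{eq:dini}
\omega(\varrho)=\sum_i|c_i|\,|h_i|\,\one[|h_i|\le\varrho],\qquad\text{which satisfies}\qquad\int_0^\infty\frac{\omega(\varrho)}{\varrho^2}\,d\varrho\le M .
\end{equation}
For almost every $s$, with $k_i=(z_0+u(s))^\T x_i$,
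\[
u^\T\dot u-\big[\psi(z_0+u)-\psi(z_0)\big]=\sum_ic_i\big[\sigma_i'k_i-\sigma(k_i)\big]+\sum_ic_i\big[\sigma(h_i)-\sigma_i'h_i\big].
\]
Each bracket in the first sum has absolute value at most $\rho$. Each bracket in the second has absolute value at most $|h_i|$. It vanishes if $|h_i|>\|u\|+\rho$, since then $|k_i|>\rho$ and $k_i$ has the sign of $h_i$. Combining this with \eqref{eq:argmax},
\[
\frac{d}{ds}\frac{\|u\|^2}2\le-\beta^2s+\rho+\omega(\|u\|+\rho).
\]
Given $\varrho\in(0,R]$, integrate up to the first time $s$ at which $\|u(s)\|=\varrho$:
\[
\frac{\varrho^2}2\le-\frac{\beta^2s^2}2+s\big(\rho+\omega(\varrho+\rho)\big)\le\frac{(\rho+\omega(\varrho+\rho))^2}{2\beta^2}.
\]
Thus $\omega(\varrho+\rho)\ge\beta\varrho-\rho$, and consequently $\omega(\varrho)\ge\beta\varrho-2\rho$ for all $\varrho\in(\rho,R]$. If $R>\sqrt\rho$, then \eqref{eq:dini} gives
\[
M\ge\int_{\rho^{3/4}}^R\Big(\frac\beta\varrho-\frac{2\rho}{\varrho^2}\Big)d\varrho>\frac\beta4\ln\frac1\rho-2\rho^{1/4}=M,
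\]
which is impossible. Hence $R\le\sqrt\rho$, and \eqref{eq:argmax} gives $\psi(z(1))\ge\psi(z(0))-\beta^2-\sqrt\rho$. Finally,
\[
\beta^2\le\frac{32M^2+128\sqrt\rho}{\ln(1/\rho)^2}\le\frac{32M^2}{\ln(1/\rho)^2}+\sqrt\rho .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:one}}

\begin{proof}[Proof of Lemma~\ref{lem:early}]
The width condition gives $\eps\Gamma\ge4$. Consider a time $t\le t_{\rm exit}$ such that $\|V_s-V_0\|\le\eps\Gamma$ for all $s\le t$. Since $\sigma$ is $1$-Lipschitz, $y_i\bar a^\T\sigma(V_sx_i)\ge(1-2\eps)\Gamma$ for these $s$. So \eqref{eq:dyn} gives $\bar a^\T(a_t-a_0)\ge\Gamma\tau_t/2$. Also $\|\dot V_s\|\le\|a_{\us}\|\dot\tau_s\le\eps\Gamma\dot\tau_s$. Therefore
\[
\tau_t\le\frac{2\|a_t-a_0\|}\Gamma\le\frac{2(\eps\Gamma+2)}\Gamma\le3\eps,\qquad
\|V_t-V_0\|\le2\eps\|a_t-a_0\|\le3\eps^2\Gamma<\eps\Gamma .
\]
By continuity, these bounds hold for all $t\le t_{\rm exit}$. Since $\Gamma\le\sqrt{m/d}$, they also give $\|\sigma(V_tx_i)\|\le3\sqrt{m/d}$.

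Now fix $t\le t_{\rm exit}$, and put $D=\sup_{s\le t}\|a_s-a_0\|$ and $\Lambda=\ln(1+\eta\Gamma^2t)$. For almost every $s\le t$,
\[
\frac d{ds}\frac{\|a_s-a_0\|^2}2=a_{\us}^\T\dot a_s+(a_s-a_{\us})^\T\dot a_s-a_0^\T\dot a_s .
\]
The three terms are bounded as follows.
\begin{itemize}
\item The first equals $\sum_i\mu_ip_i(W_{\us})$. Since $|\ell'(z)|\le e^{-z}$, every $z$ satisfies $|\ell'(z)|(z-\Lambda)\le e^{-\Lambda}$. So this term is at most $\Lambda\dot\tau_s+\eta e^{-\Lambda}$.
\item The second vanishes for GF. For SGD, $|\ell'|\le1$, so it is at most $9\eta(m/d)\dot\tau_s$.
\item The third is at most $\big(\max_i|p_i(W_0)|+2\|V_{\us}-V_0\|\big)\dot\tau_s\le\big(\cO(\ln(n/\delta))+D\big)\dot\tau_s$.
\end{itemize}
Integrate, using $\tau_t\le2D/\Gamma$ and $\eta te^{-\Lambda}\le\Gamma^{-2}$:
\[
\frac{D^2}2\le\big(\cO(H_t)+D\big)\frac{2D}\Gamma+\frac1{\Gamma^2}.
\]
Since $\Gamma\ge400$ and $H_t\ge1$, it follows that $D=\cO(H_t/\Gamma)$.
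\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The examples are independent of $W_0$, so Lemmas~\ref{lem:init} and~\ref{lem:early} apply with $n=t$ and $\eps=1/100$. Since $\ln(1+\eta\Gamma^2t)\le\ln t+\eta m/d$,
\[
H_t=\cO\big(\ln(t/\delta)+\eta m/d\big)=\cO(\Gamma^2/C).
\]
If $t_{\rm exit}\le t$, then $\Gamma/100=\|a_{t_{\rm exit}}\|\le2+\cO(\Gamma/C)$, which is false for large $C$. So Lemma~\ref{lem:early} holds through time $t$. It gives the norm bound, and also $\tau_t=\cO(H_t/\Gamma^2)$.

Let $Z_s$ indicate that $W_s$ errs on the example used at step $s$. An error implies $|\ell'|\ge1/2$, so
\[
\sum_{s<t}Z_s\le\frac{2\tau_t}\eta=\cO\Big(\frac1{d\gamma^2}+\frac{\ln(t/\delta)}{\eta m\gamma^2}\Big).
\]
Given the past, $Z_s$ is Bernoulli with mean $\err(W_s)$, so the conditional mean of $e^{-Z_s}$ is at most $e^{-\err(W_s)/2}$. Hence $\E\exp\sum_{s<t}(\err(W_s)/2-Z_s)\le1$. By Markov's inequality, $\sum_{s<t}\err(W_s)\le2\sum_{s<t}Z_s+2\ln(1/\delta)$ with probability at least $1-\delta$.
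\end{proof}

\section{Proofs for Section~\ref{sec:all}}

The constants hidden by $\cO(\cdot)$ below depend on neither $C_0$ nor $C$. Both proofs use the following consequence of $\eta\le1$ and $\eta\ln(1/\eta)\le1$:
\begin{equation}\label{eq:L}
S\ge S_{\min}\quad\text{and}\quad\eta t\le4e^{2S}\qquad\Longrightarrow\qquad\eta L_t=\cO(S).
\end{equation}

\subsection{Progress over one window}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Quantities without a time argument are evaluated at time $t$. Put
\[
\xi=e^{-S/8},\qquad\chi=\xi\|W\|^2,\qquad\rho=e^{-S/12},\qquad\phi(v)=\sum_iq_iy_i\sigma(v^\T x_i).
\]
By \eqref{eq:basic} and \eqref{eq:regular}, $\xi\le\chi\le e^{-S/10}$. The function $\phi$ is $1$-Lipschitz and positively homogeneous. It satisfies $g_j=\phi(v_j)$ and $P=\sum_ja_j\phi(v_j)$.

Let the window $[t,t')$ consist of $J=\lceil1/\xi\rceil$ consecutive blocks, each of length $B=\lceil n\xi^2e^S/\eta\rceil$. With $h=\eta B/(ne^S)$,
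\[
h\in[\xi^2,2\xi^2],\qquad T=Jh\in[\xi,4\xi],\qquad h\le\xi T .
\]
Blocks have integer endpoints, so $s$ and $\us$ always lie in the same block.

\emph{Step 1: the example weights are nearly constant.}
Since $\eta t'\le(1+T)ne^S$, \eqref{eq:L} gives $n\sqrt{L_{t'}/B}=\cO(\sqrt{nS}\,\xi^3)\le\xi$. So by \eqref{eq:balanced}, on each block $I$,
\[
\int_I\pi_i(\us)\,ds\in\Big[(1-\xi)\frac Bn,\,(1+\xi)\frac Bn\Big].
\]
As long as every $p_i$ has changed by at most $1$ since time $t$, one has $\mu_i\le e\,\eta\,\pi_iq_ie^{-S}$, and thus $\tau_s-\tau_t\le2eT$. Moreover $\|\dot w_j(s)\|\le\|w_j(\us)\|\dot\tau_s$. Gr\"onwall's inequality for the running supremum of $\|w_j(s)-w_j\|$ then gives
\begin{equation}\label{eq:crude}
\|w_j(s)-w_j\|=\cO(\xi\|w_j\|),\qquad|p_i(W_s)-p_i|=\cO(\chi).
\end{equation}
The second bound is less than $1$, so by continuity \eqref{eq:crude} holds on all of $[t,t']$. This proves (c). It also proves the second part of (b), because
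\begin{equation}\label{eq:second}
(S'-S)^2\le\max_i(p_i'-p_i)^2=\cO(T\xi\|W\|^4)=\cO(Te^{-3S/40})\le T\zeta/2 .
\end{equation}
Both losses satisfy $|\ell'(z)|=e^{-z}(1+\cO(e^{-z}))$ for $z\ge0$. Therefore, on each block $I$,
\begin{equation}\label{eq:freeze}
\int_I\mu_i(s)\,ds=(1+\cO(\chi))\,hq_i .
\end{equation}

\emph{Step 2: the norms.}
By \eqref{eq:crude}, both $\sigma(v_j(\us)^\T x_i)$ and $\sigma'_{ij}(s)v_j^\T x_i$ equal $\sigma(v_j^\T x_i)+\cO(\xi\|w_j\|)$. Integrating \eqref{eq:dyn} with \eqref{eq:freeze} gives
\begin{equation}\label{eq:radial}
a_j'-a_j=T\phi(v_j)+\cO(\chi T\|w_j\|),\qquad
v_j^\T(v_j'-v_j)=Ta_j\phi(v_j)+\cO(\chi T\|w_j\|^2).
\end{equation}
Also $\|w_j'-w_j\|^2=\cO(\xi T\|w_j\|^2)$. Hence $A'-A$ and $U'-U$ both equal $2TP+\cO(\chi T\|W\|^2)$, which proves (a).

\emph{Step 3: an averaged curve for each node.}
Fix $j$ with $w_j\ne0$; a zero node stays zero by \eqref{eq:crude}. For a block $I$, put
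\[
\bar\sigma^I_i=\frac{\int_I\mu_i\sigma'_{ij}}{\int_I\mu_i}\in[0,1].
\]
Divide $[0,T]$ into $J$ intervals of length $h$, matched in order with the blocks. Let $\bar v:[0,T]\to\R^d$ start at $v_j$ and have velocity $a_j\sum_iq_iy_i\bar\sigma_i^Ix_i$ on the interval matched with $I$.

By \eqref{eq:crude} and \eqref{eq:freeze}, the increments of $v_j(\cdot)$ and $\bar v$ over matched intervals differ by $\cO(\chi h\|w_j\|)$. Within one such interval each curve moves by $\cO(h\|w_j\|)$, and $h\le\chi T$. So whenever $s$ and $r$ lie in matched intervals,
\[
\|v_j(\us)-\bar v(r)\|=\cO(\chi T\|w_j\|),
\]
and the same bound holds for $\|v_j'-\bar v(T)\|$.

Next, subtract a radial motion. Let $\lambda=P/U$, which lies in $[0,1]$ by \eqref{eq:basic} and $A\le U$. Define
\[
z(r)=\bar v(r)-\lambda rv_j,\qquad\psi(z)=a_j\phi(z)-\lambda v_j^\T z,\qquad K=2\|w_j\| .
\]
Then $\|z(r)-v_j\|\le KT$ and $\bar v(r)=(1+\lambda r)z(r)-\lambda r(z(r)-v_j)$. Consequently, for matched $s$ and $r$,
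\begin{equation}\label{eq:shadow}
\|v_j(\us)-(1+\lambda r)z(r)\|=\cO(\chi TK),\qquad\|v_j'-(1+\lambda T)z(T)\|=\cO(\chi TK).
\end{equation}
For large $C_0$ these bounds are at most $\rho KT$. So if $|z(r)^\T x_i|>\rho KT$, then $v_j(\us)^\T x_i$ is nonzero and has the sign of $z(r)^\T x_i$ throughout the matched block $I$. In that case $\bar\sigma^I_i=\one[z(r)^\T x_i>0]$.

Lemma~\ref{lem:ascent} therefore applies with $b=-\lambda v_j$, $c_i=a_jq_iy_i$, and $M=|a_j|$. Since $32\cdot12^2\le5000$, it gives
\begin{equation}\label{eq:node}
a_j\big(\phi(z(T))-\phi(v_j)\big)\ge\lambda v_j^\T(z(T)-v_j)-T\Big(\frac{5000a_j^2}{S^2}+8\sqrt\rho\,\|w_j\|^2\Big).
\end{equation}

\emph{Step 4: the smoothed margin.}
By \eqref{eq:crude}, \eqref{eq:radial}, \eqref{eq:shadow} and the homogeneity of $\phi$, the following hold up to errors $\cO(\chi T\|w_j\|^2)$:
\begin{align*}
v_j^\T(z(T)-v_j)&\approx T\big(a_j\phi(v_j)-\lambda\|v_j\|^2\big),\\
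a_j\phi(v_j')&\approx a_j\phi(z(T))+\lambda Ta_j\phi(v_j),\\
(a_j'-a_j)\phi(v_j')&\approx T\phi(v_j)^2 .
\end{align*}
Combining them with \eqref{eq:node},
\[
a_j'\phi(v_j')-a_j\phi(v_j)\ge T\Big(\phi(v_j)^2+2\lambda a_j\phi(v_j)-\lambda^2\|v_j\|^2-\frac{5000a_j^2}{S^2}-\cO(\sqrt\rho\,\|w_j\|^2)\Big).
\]
Sum over $j$, and use $2\lambda P-\lambda^2U=P^2/U$ and $\sqrt\rho\,\|W\|^2\le e^{-S/60}$:
\[
\sum_iq_i(p_i'-p_i)\ge T\Big(\|g\|^2+\frac{P^2}U-\frac{5000A}{S^2}-\frac\zeta2\Big).
\]
Finally, $e^{-z}\le1-z+z^2$ for $|z|\le1$, so
\[
S'-S=-\ln\sum_iq_ie^{-(p_i'-p_i)}\ge\sum_iq_i(p_i'-p_i)-\max_i(p_i'-p_i)^2 .
\]
Together with \eqref{eq:second}, this proves (b).
\end{proof}

\subsection{The full trajectory}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $m/\ln(nm/\delta)$ is increasing in $m$, so the width condition implies
\[
\eps^4\Gamma^2\ge\frac C{5+\ln C}\,\ln\frac{nm}\delta .
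\]
Thus $S_{\min}/(\eps^4\Gamma^2)$ is as small as desired once $C$ is large. Also $\eta\le1$ and $\eta m/d\le\eps^2\Gamma^2/C$. At regular times, $\zeta\le1/m\le\eps$ and $S^2\ge5000$.

Work on the event of Lemma~\ref{lem:init}. Everything before the test error bound is then deterministic. For $t\le t_{\rm exit}$, Lemma~\ref{lem:early} gives $|\|V_t\|-\sqrt m|\le2\eps\sqrt m$, and hence
\begin{equation}\label{eq:near}
A+U\le2m,\qquad0.9m\le U-A\le1.1m .
\end{equation}
At such times the last two conditions of \eqref{eq:regular} follow from the first. Note also that a window with $S'-S\ge T$ preserves the first two conditions, because
\begin{equation}\label{eq:clock}
\eta t'\le(1+T)ne^S\le ne^{S'} .
\end{equation}

\emph{Phase 1: warm start.}
Consider the first $J_0=\lceil e^{S_{\min}}\rceil$ blocks of length $B_0=\lceil e^{S_{\min}}/\eta\rceil$. Times in these blocks satisfy $\eta t\le4e^{2S_{\min}}$, so $H_t=\cO(S_{\min}+\eps^2\Gamma^2/C)$. Up to time $\min\{J_0B_0,t_{\rm exit}\}$, Lemma~\ref{lem:early} therefore gives
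\[
\|a_t\|\le2+\cO(H_t/\Gamma)\le\eps^2\Gamma/4 .
\]
Hence $J_0B_0<t_{\rm exit}$ and $\tau_{J_0B_0}\le0.03$.

On some block $[t_0,t_0+B_0)$, then, $\tau$ grows by at most $0.03e^{-S_{\min}}$. By \eqref{eq:near}, each $p_i$ changes on this block by $\cO(me^{-S_{\min}})\le\ln2$. Since $\ln|\ell'|$ is $1$-Lipschitz, each $|\ell'(p_i)|$ changes by a factor of at most $2$. By \eqref{eq:L}, $n\sqrt{L_{J_0B_0}/B_0}\le1/2$, so each example receives total weight at least $B_0/(2n)$ on the block. Therefore
\[
\frac{\eta B_0}{4n}\sum_i|\ell'(p_i(W_{t_0}))|\le0.03e^{-S_{\min}},\qquad\text{and so}\qquad
\sum_i|\ell'(p_i(W_{t_0}))|\le0.12\,ne^{-2S_{\min}} .
\]
In particular every $p_i(W_{t_0})$ is positive, so $e^{-p_i}\le2|\ell'(p_i)|$ there. Thus $e^{S(W_{t_0})}\ge4e^{2S_{\min}}/n$, and $t_0$ is regular.

Whenever $t_k$ is regular, let $t_{k+1}$ be the time $t'$ given by Lemma~\ref{lem:window}. Write $S_k,A_k,U_k,\zeta_k$ for the values at $t_k$.

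\emph{Phase 2: growth.}
Let $k_\star$ be the first $k$ with $S_k\ge\eps\Gamma^2/4$. The claim is that, for all $k\le k_\star$,
\begin{equation}\label{eq:growth}
t_k\text{ is regular},\qquad t_k<t_{\rm exit},\qquad S_k\ge(1-4\eps)\Gamma\big(\sqrt{A_k}-\eps^2\Gamma/4\big).
\end{equation}
This holds for $k=0$. Suppose it holds for some $k<k_\star$, and drop the subscript. Then $\sqrt A\le\eps\Gamma/2$, so (c) gives $t_{k+1}<t_{\rm exit}$. By Lemma~\ref{lem:early}, $\|g\|\ge\bar a^\T g\ge(1-2\eps)\Gamma$. Hence $5000A/S^2+\zeta\le A+1\le\eps\|g\|^2$, and (b) gives
\[
S'-S\ge(1-\eps)T\|g\|^2\ge(1-3\eps)\Gamma\,T\|g\|\ge T .
\]
By (a) and \eqref{eq:basic},
\[
\sqrt{A'}-\sqrt A\le\frac{A'-A}{2\sqrt A}\le\frac{(1+\eps)TP}{\sqrt A}\le(1+\eps)T\|g\| .
\]
Thus $S'-S\ge(1-4\eps)\Gamma(\sqrt{A'}-\sqrt A)$. With \eqref{eq:near} and \eqref{eq:clock}, this proves \eqref{eq:growth} for $k+1$.

Since $\eta k\le\eta t_k\le ne^{S_k}$, the index $k_\star$ is finite. Put $t_\star=t_{k_\star}$. If $k_\star=0$, then $\eta t_\star\le4e^{2S_{\min}}$. Otherwise (c) gives $S_{k_\star}\le\eps\Gamma^2/4+1$. In both cases $\eta t_\star\le e^{\Gamma^2}$.

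At time $t_\star$, \eqref{eq:growth} gives $\Gamma\sqrt A\le S/(1-4\eps)+\eps S\le S/(1-5\eps)$. Since also $\sqrt U\le(1+2\eps)\sqrt m$,
\begin{equation}\label{eq:reached}
S_{k_\star}\ge(1-7\eps)\gamma\sqrt{A_{k_\star}U_{k_\star}} .
\end{equation}

\emph{Phase 3: persistence.}
The claim now is that, for all $k\ge k_\star$,
\begin{equation}\label{eq:persist}
t_k\text{ is regular},\qquad S_k\ge(1-8\eps)\gamma\sqrt{A_kU_k},\qquad m/2\le U_k-A_k\le2m .
\end{equation}
This holds at $k_\star$. Suppose it holds at $k_\star,\dots,k$, and consider the window starting at any one of these indices. Since $S\ge\frac\gamma2\sqrt{AU}$ and $U\ge\max\{A,m/2\}$,
\begin{equation}\label{eq:A}
A\le\min\Big\{\frac{8S^2}{\Gamma^2},\frac{2S}\gamma\Big\}.
\end{equation}
As $\Gamma\ge400$, it follows that $5000A/S^2+\zeta\le2\le\Gamma^2/16\le S^2/(2A)$. Moreover $\|g\|^2\ge P^2/A\ge S^2/A$. So (b) and (c) give
\begin{equation}\label{eq:dS}
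T\le\frac{TS^2}{2A}\le S'-S\le1 .
\end{equation}

Let $\Psi=\ln S-\frac12\ln A-\frac12\ln U$. Apply $x-x^2\le\ln(1+x)\le x$ for $x\ge0$, together with (a), (b), and $U\ge A$:
\[
\Psi'-\Psi\ge T\Big[\Big(\frac PA+\frac PU\Big)\Big(\frac PS-1\Big)-\frac{5000A}{S^3}-2\zeta-\frac\zeta A\Big].
\]
The product is nonnegative because $P\ge S$. By \eqref{eq:dS} and then \eqref{eq:A},
\[
\Psi'-\Psi\ge-(S'-S)\Big(\frac{10^4A^2}{S^5}+3\zeta\Big)\ge-(S'-S)f(S),
\]
where
\[
f(x):=10^4\min\Big\{\frac{64}{\Gamma^4x},\frac4{\gamma^2x^3}\Big\}+3e^{-x/100}.
\]
The function $f$ is decreasing, and $S$ increases in steps of at most $1$. Sum over the windows, and split the integral of the minimum at $x=m$:
\[
\Psi_{k_\star}-\Psi_{k+1}\le\int_{S_{\min}-1}^\infty f(x)\,dx=\cO\Big(\frac{\ln m}{\Gamma^4}+\frac1{\gamma^2m^2}+\frac1m\Big)\le\eps .
\]
With \eqref{eq:reached}, this proves the margin bound in \eqref{eq:persist} at index $k+1$.

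By (a) and \eqref{eq:dS}, the total change of $U-A$ since $t_\star$ is at most $2\sum_l\zeta_l(S_{l+1}-S_l)=\cO(1/m)$. With \eqref{eq:near} at $t_\star$, this proves the bounds on $U-A$. The first two regularity conditions follow from \eqref{eq:clock}, and the fourth from $U-A>0$. For the third, \eqref{eq:A} now holds at $k+1$, so there
\[
A+U\le4S/\gamma+2m\le6Sm\le e^{S/40}.
\]
This completes the induction.

\emph{All late times.}
The windows with $k\ge k_\star$ cover $[t_\star,\infty)$. Let $s\in[t_k,t_{k+1}]$. By (c) and \eqref{eq:basic},
\[
\min_ip_i(W_s)\ge(1-\eps)S_k,\qquad\|a_s\|\|V_s\|\le\sqrt{A_kU_k}+3\zeta_k\le(1+\eps)\sqrt{A_kU_k}.
\]
So \eqref{eq:persist} gives $\hg(W_s)\ge(1-10\eps)\gamma$. Next, $\ell(z)\le e^{-z}$ gives $\hR(W_s)\le e^{\zeta_k-S_k}/n$. Since $\eta s\le(1+T)ne^{S_k}$, it follows that $\hR(W_s)\le2/(\eta s)$.

In particular $S_k\to\infty$, so $A_kU_k\to\infty$ by \eqref{eq:basic}, while $U_k-A_k$ stays bounded. Together with (c), this gives $\|W_s\|^2/(\|a_s\|\|V_s\|)\to2$, which proves the bound on the lower limit.

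\emph{Test error.}
This step follows \citet[Lemma 2.5]{tel22}. Since $\sum_j|a_j|\|v_j\|\le\|a\|\|V\|$, every function $F(\cdot\,;W)/(\|a\|\|V\|)$ lies in the symmetric convex hull of $\{x\mapsto\sigma(u^\T x):\|u\|\le1\}$. This class is bounded by $1$. By the contraction inequality, its worst-case Rademacher complexity is $\mathfrak R_n\le2/\sqrt n$.

For a class bounded by $1$, \citet[Theorem 5]{sst} show the following with probability at least $1-\delta$, simultaneously for all $\gamma_0\in(0,1]$. Every function in the class with margin at least $\gamma_0$ on all $n$ examples has test error
\[
\cO\Big(\frac{\ln(2n)^3}{\gamma_0^2}\,\mathfrak R_n^2+\frac{\ln(\ln(4/\gamma_0)/\delta)}n\Big).
\]
Taking $\gamma_0=\gamma/2$ completes the proof.
\end{proof}

\end{document}
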